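\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\NP}{\mathsf{NP}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\R}{\mathbb{R}}

\title{A Short Proof that Regularity Properties\\ for Sparse Regression are Hard to Check}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Error bounds for the Lasso and the Dantzig selector usually assume that the design has the restricted eigenvalue, compatibility, or $\ell_q$ sensitivity property. Dobriban and Fan proved that testing any of the three is $\NP$-hard. Their argument combines the hardness of computing the spark of a matrix with a determinant estimate and a perturbation bound.

We prove their theorem directly from exact cover by 3-sets. A single $2\times2$ block matrix serves for all three properties and every $q$, and its analysis uses only elementary norm inequalities. All numbers in the reduction are polynomially bounded, so the problems are strongly $\NP$-hard.

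A variant of the argument gives hardness for matrices with more columns than rows and for any fixed cone opening, including those used for the Lasso and the Dantzig selector.
\end{abstract}

\section{Introduction}

\subsection{Prologue}

Suppose that you have fitted a sparse linear model $Y=X\beta+\varepsilon$ and want to quote an error bound. The bound will ask that $X$ not shrink any nearly sparse vector too much. Why should this be difficult to test?

There is a tempting answer. It is hard to decide whether a system $Ax=b$ has a sparse solution, and such a solution gives a sparse null vector of the matrix $(A,-b)$. The flaw is that $A$ may have sparse null vectors of its own, which say nothing about $b$. Removing these, while keeping the wanted null vector, takes a delicate algebraic construction.

In this paper we observe that the wanted null vector need not be kept. The regularity properties compare a ratio with a threshold, so an \emph{approximate} null vector is enough to violate them. We remove all null vectors by placing an identity matrix under $A$, and we scale $A$ so that the coefficient of $b$ is by far the largest entry of a solution. With these two changes, the tempting answer becomes a proof.

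\subsection{Formal introduction}

We study the restricted eigenvalue (RE) condition of Bickel, Ritov and Tsybakov \cite{BRT}, the compatibility condition of van de Geer \cite{vdG}, and the $\ell_q$ sensitivity property of Gautier and Tsybakov \cite{GT}. The main theorem of Dobriban and Fan \cite[Theorem 1]{DF} says that each is $\NP$-hard to check.

Their proof, the only earlier one we know, has three layers. (1) It is $\NP$-hard to compute the spark, the size of a smallest dependent set of columns. Khachiyan \cite{Kh} obtained this from subset sum, and Tillmann and Pfetsch \cite{TP} from clique, both by Vandermonde-type constructions. (2) Integrality of determinants gives an exponentially small lower bound on the singular values of independent sets of columns. This step comes from the hardness proofs for the restricted isometry property (RIP) \cite{BDMS,TP}. (3) A perturbation estimate extends the bound from sparse vectors to an exponentially narrow cone.

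Our proof (Theorem \ref{main}) dispenses with the first two layers, and the third becomes one use of the triangle inequality. No ranks, determinants or singular values appear. The only result we quote is the textbook $\NP$-completeness of exact cover by 3-sets.

Several ingredients are borrowed. Writing exact cover as a sparse linear system is classical \cite{GJ,Nat}. Tillmann and Pfetsch deduce from the hardness of sparse systems that it is hard to find a small circuit through a \emph{prescribed} column, and note that they know no easy reduction from sparse systems to the spark \cite[Corollary 2 and Remark 3]{TP}. Stacking a heavily weighted incidence matrix on an identity matrix is familiar from the closest vector problem \cite{ABSS}, and turning a target into an extra column is a standard device for lattices \cite{Kan}. Weed \cite{Weed} combines identity blocks with weighted constraints in a longer argument, which shows that RIP is hard to certify approximately. From \cite{DF} we keep the choice of a narrow cone and the use of H\"older's inequality to reach $\ell_q$ sensitivity. Our contribution is to show that this simple block matrix settles all three problems at once.

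A narrow cone is permitted by the statement of the theorem, but applications use a constant opening. We therefore add a separate result (Theorem \ref{fixed}), which fixes the opening in advance and has $n<p$. It is not needed for Theorem \ref{main}.

Section \ref{setup} collects the definitions. The theorems are stated in Section \ref{results}, discussed in Section \ref{discussion}, and proved in Section \ref{proofs}.

\section{Setup}\label{setup}

\subsection{Regularity properties}

We use the definitions and normalizations of \cite{DF}. Write $|v|_q$ for the $\ell_q$ norm, where $1\le q\le\infty$, and $v_S$ for the restriction of $v$ to an index set $S$. Let $X$ be an $n\times p$ matrix of covariates and $Z$ an $n\times L$ matrix of instruments. The cone $C(s,\alpha)$, with sparsity $s$ and opening $\alpha>0$, consists of the $v\in\R^p$ for which some $S\subset\{1,\dots,p\}$ satisfies
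\begin{equation}\label{cone}
|S|=s,\qquad |v_{S^c}|_1\le\alpha|v_S|_1 .
\end{equation}
Consider the three ratios
\begin{equation}\label{ratios}
\frac{|Xv|_2}{|v_S|_2},\qquad
\frac{\sqrt s\,|Xv|_2}{|v_S|_1},\qquad
\frac{s^{1/q}\,|n^{-1}Z^TXv|_\infty}{|v|_q}.
\end{equation}
The \textbf{restricted eigenvalue}, \textbf{compatibility}, or \textbf{$\ell_q$ sensitivity} property holds with parameters $(s,\alpha,\gamma)$ when the first, second, or third ratio, respectively, is at least $\gamma$ for all $v\ne0$ and $S$ satisfying \eqref{cone}.

\subsection{Notions from computational complexity}

All inputs are rational. As in \cite{DF}, we call a problem $\NP$-hard if one call to an oracle for it suffices to solve any problem in $\NP$ in polynomial time. Both there and here, \emph{yes} instances are sent to irregular matrices. In terms of many-one reductions, it is thus the failure of each property that is $\NP$-hard. Hardness is \emph{strong} if it persists when all numerators and denominators are bounded in absolute value by a polynomial in the dimensions.

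An instance of \emph{exact cover by 3-sets} is a list of $m\ge1$ three-element subsets of $\{1,\dots,3k\}$. The question is whether some $k$ of these triples cover all $3k$ points, in which case they are necessarily disjoint. This problem is $\NP$-complete \cite[problem SP2]{GJ}. Repeating a triple does not change the answer, so we assume $m\ge3k$.

Let $A\in\{0,1\}^{3k\times m}$ be the incidence matrix of points and triples, and let $\one$ be the all-ones vector in $\R^{3k}$. The two possible answers have the following consequences.
\begin{itemize}
\item[(Y)] If there is an exact cover, its indicator $x\in\{0,1\}^m$ has $k$ ones and satisfies $Ax=\one$.
\item[(N)] If there is none, every set $J$ of at most $k$ triples misses some point $i$. For this $i$, we have $|(Ax)_i|\le|x_{J^c}|_1$ for all $x\in\R^m$.
\end{itemize}

\section{Results}\label{results}

\subsection{Computational complexity}

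The first result is Theorem 1 of \cite{DF}, with the additional conclusion that the hardness is strong.

\begin{theorem}\label{main}
Fix $q\in[1,\infty]$. Given an $n\times p$ matrix $X$, an $n\times L$ matrix $Z$, an integer $0<s<n$, and $\alpha,\gamma>0$, each of the following properties with parameters $(s,\alpha,\gamma)$ is $\NP$-hard to decide:
\begin{enumerate}
\item the restricted eigenvalue property of $X$;
\item the compatibility property of $X$;
\item the $\ell_q$ sensitivity property of $(X,Z)$.
\end{enumerate}
This holds even when $Z=X$, the entries of $X$ are integers of absolute value at most $4n^3$, and $\alpha=1/(8n^3)$, $\gamma=1/(4n^2)$.
\end{theorem}

The proof is in Section \ref{proofmain}.

\subsection{Cones with a fixed opening}

The analysis in \cite{BRT} uses $\alpha=1$ for the Dantzig selector and $\alpha=3$ for the Lasso. Neither the reduction behind Theorem \ref{main} nor the one in \cite{DF} reaches these values. The next result does.

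\begin{theorem}\label{fixed}
Fix a rational $\alpha>0$. There is a rational $c_\alpha>0$ such that, given an $n\times p$ matrix $X$ and an integer $s$ with $0<s<n<p$, it is strongly $\NP$-hard to distinguish between the following cases:
\begin{enumerate}
\item $Xv=0$ for some nonzero $v\in C(s,\alpha)$, so all three properties fail for every $\gamma>0$;
\item all three properties hold with parameters $(s,\alpha,c_\alpha n^{-4})$, for $Z=X$ and all $q\in[1,\infty]$.
\end{enumerate}
\end{theorem}

The proof is in Section \ref{prooffixed}. It follows that, unless $\mathsf P=\NP$, no polynomial-time algorithm approximates the best $\gamma$ within any multiplicative factor, whichever opening is fixed. For $\alpha=1$, the first case is exactly the failure of the nullspace property of order $s$, which characterizes the recovery of all $s$-sparse vectors by $\ell_1$ minimization. Deciding that property is therefore strongly $\NP$-hard too. This complements the hardness of computing the nullspace constant, proved in \cite{TP}.

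\section{Discussion}\label{discussion}

The proofs locate the difficulty of the regularity properties in the choice of the set $S$, which amounts to choosing a cover. It does not come from exponentially large entries or exponentially small thresholds, and it remains when the cone is wide.

Like those of \cite{DF}, our hardness results concern the worst case, with unnormalized columns and a threshold $\gamma$ that tends to zero. It would be interesting to find an equally short argument when the columns have unit length and both $\alpha$ and $\gamma$ are constants. For RIP, hardness with a constant parameter is proved in \cite{Weed} using the PCP theorem.

\section{Proofs}\label{proofs}

Throughout, we take $Z=X$.

\subsection{Proof of Theorem \ref{main}}\label{proofmain}

We first note that one $\ell_1$ inequality implies all three properties.

\begin{lemma}\label{l1}
Let $K\ge1$, and suppose that $|v|_1\le K|Xv|_1$ for all $v\in C(s,\alpha)$. Then the three properties hold with parameters $(s,\alpha,(Kn)^{-2})$, for every $q\in[1,\infty]$.
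\end{lemma}

\begin{proof}
Let $v\neq0$ be in the cone. Each denominator in \eqref{ratios} is at most $|v|_1$. By the Cauchy--Schwarz and H\"older inequalities,
\[
|v|_1^2\le K^2n\,|Xv|_2^2=K^2n\,v^TX^TXv\le K^2n\,|v|_1\,|X^TXv|_\infty .
\]
So the first two ratios are at least $1/(K\sqrt n)\ge(Kn)^{-2}$, and the third is at least $(Kn)^{-2}$.
\end{proof}

\noindent\textbf{The reduction.} Given an instance of exact cover, put $n=3k+m$, $p=m+1$, $T=4n^3$, and
\[
X=\begin{pmatrix}TA&-\one\\ I_m&0\end{pmatrix},\qquad
s=k+1,\qquad \alpha=\frac1{2T},\qquad \gamma=\frac nT=\frac1{4n^2}.
\]
These data can be written down in polynomial time, and $0<s<n$. For $v=(x,t)\in\R^m\times\R$ we have
\[
Xv=(TAx-t\one,\;x).
\]

\medskip\noindent\textbf{If there is an exact cover, all three properties fail.}
Take $x$ from (Y), let $v=(x,T)$, and let $S$ be the support of $v$. Then \eqref{cone} holds, $Xv=(0,x)$, and $X^TXv=(x,0)$. The numerators in \eqref{ratios} are $\sqrt k$, $\sqrt{sk}$ and $s^{1/q}/n$, each at most $s$. The denominators are at least $T$. Hence every ratio is at most $s/T<\gamma$.

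\medskip\noindent\textbf{If there is no exact cover, all three properties hold.}
Let $v=(x,t)$ and $S$ satisfy \eqref{cone}. We claim that
\begin{equation}\label{key}
|t|\le|TAx-t\one|_1+T|v_{S^c}|_1 .
\end{equation}
If the last index is not in $S$, this is clear, because $|t|\le|v_{S^c}|_1$. Otherwise the remaining indices of $S$ name $k$ triples. By (N), there is a point $i$ with $|(Ax)_i|\le|v_{S^c}|_1$, and \eqref{key} follows from $|t|\le|T(Ax)_i-t|+T|(Ax)_i|$.

Adding $|x|_1$ to both sides of \eqref{key}, and then using \eqref{cone} with $T\alpha=1/2$, we get
\[
|v|_1\le|Xv|_1+T|v_{S^c}|_1\le|Xv|_1+\tfrac12|v|_1 .
\]
Thus $|v|_1\le2|Xv|_1$ on the cone. Lemma \ref{l1} with $K=2$ gives all three properties with $\gamma=1/(4n^2)$.

\medskip
One test of any of the three properties therefore decides exact cover. \qed

\subsection{Proof of Theorem \ref{fixed}}\label{prooffixed}

We append to $v$ many small copies of $x$. Together they use up the mass that the cone allows outside $S$, while each is so small that including it in $S$ gains almost nothing.

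\medskip\noindent\textbf{The reduction.} Put $s=k+1$, $N=\lceil2ks(1+\alpha)^2\rceil$ and $\delta=(\alpha+1/k)/N$, so that
\begin{equation}\label{delta}
N\delta=\alpha+\frac1k,\qquad (1+\alpha)s\delta\le\frac1{2k}.
\end{equation}
Let $E$ be the $Nm\times m$ matrix made of $N$ stacked copies of $I_m$. Define $X$ by
\[
Xv=(Ax-\alpha t\one,\;y-\delta Ex),\qquad v=(x,t,y)\in\R^m\times\R\times\R^{Nm}.
\]
Here $n=3k+Nm$ and $p=m+1+Nm$, so $s<n<p$. The entries of $X$ lie in $\{0,1,-\alpha,-\delta\}$. Since $\alpha$ is fixed, $N=O(k^2)$, so the construction takes polynomial time and all numerators and denominators are polynomially bounded.

\medskip\noindent\textbf{If there is an exact cover, the first case holds.}
Take $x$ from (Y) and $v=(x,1/\alpha,\delta Ex)$, so that $Xv=0$. Let $S$ consist of the support of $x$ and the index of $t$. Then $|S|=s$ and
\[
|v_{S^c}|_1=N\delta k=\alpha k+1=\alpha|v_S|_1,
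\]
so $v$ lies in the cone.

\medskip\noindent\textbf{If there is no exact cover, the second case holds.}
Let $v=(x,t,y)$ and $S$ satisfy \eqref{cone}, and put $r=|Xv|_1$. Let $J$ and $R$ be the parts of $S$ that index $x$ and $y$. Set $t_S=t$ if the index of $t$ is in $S$, and $t_S=0$ otherwise. Then \eqref{cone} implies
\begin{equation}\label{split}
|x_{J^c}|_1+|y|_1-|y_R|_1\le\alpha\bigl(|x|_1+|t_S|+|y_R|_1\bigr).
\end{equation}
We also have
\[
\alpha|t_S|\le r+|x_{J^c}|_1,\qquad
|y|_1\ge N\delta|x|_1-r,\qquad
|y_R|_1\le s\delta|x|_1+r.
\]
The first bound is trivial if $t_S=0$; otherwise $|J|\le k$, and it follows from (N). The other two follow from $|y-\delta Ex|_1\le r$ and $|R|\le s$. Substituting all three into \eqref{split} gives
\[
\bigl(N\delta-\alpha-(1+\alpha)s\delta\bigr)|x|_1\le(3+\alpha)r .
\]
By \eqref{delta}, the coefficient on the left is at least $1/(2k)$. Hence $|x|_1\le2k(3+\alpha)r$.

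Finally, any row of the first block of $X$ gives $\alpha|t|\le|x|_1+r$, and the second block gives $|y|_1\le(1+\alpha)|x|_1+r$. Since $k\le n$,
\[
|v|_1\le(2+\alpha+\alpha^{-1})(|x|_1+r)\le B\,n\,|Xv|_1,
\qquad B=(2+\alpha+\alpha^{-1})(7+2\alpha).
\]
Lemma \ref{l1} with $K=Bn$ gives the second case, with $c_\alpha=B^{-2}$. \qed

\end{document}
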